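\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Ruler}{\mathit{Ruler}}
\newcommand{\vol}{\mathit{vol}}
\newcommand{\Even}{\mathsf{Even}}
\newcommand{\Link}{\mathsf{Link}}
\newcommand{\Plain}{\mathsf{Plain}}
\newcommand{\Jump}{\mathsf{Jump}}
\newcommand{\Fast}{\mathsf{Fast}}
\newcommand{\Ot}{\widetilde{O}}

\title{Truly Subquadratic Algorithms for Planar Parity Games
with a Fixed Number of Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Parity games with a fixed number $d$ of priorities, and B\"uchi games in
particular, can be solved in time $n\cdot m\cdot(\log n)^{O(1)}$ on game
graphs with $n$ states and $m$ edges. On planar game graphs this bound is
quadratic. We improve it by a polynomial factor for every fixed $d$.
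First, we give a deterministic algorithm that solves planar parity games
with $d$ priorities in time $O(n^{2-\varepsilon_d})$, where
$\varepsilon_d=2^{-\Theta(d)}$. Second, we show that the same total time
suffices to maintain the winning sets of such a game while edges of one
fixed player are deleted online. Neither result restricts the outdegree.
\end{abstract}

\section{Introduction}

It is a long-standing question whether games on sparse graphs can be solved
in truly subquadratic time. In a parity game, two players move a token
through a directed graph with $n$ states and $m$ edges. Every state has a
priority in $\set{1,\ldots,d}$, and player~1 wins if the largest priority
that occurs infinitely often is even. B\"uchi games are the case $d=2$.

The classical algorithm for B\"uchi games alternates two attractor
computations and takes time $O(n\cdot m)$. Chatterjee, Jurdzi\'nski and
Henzinger~\cite{CJH03} saved a factor $\log n$ for constant outdegree.
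Chatterjee, Henzinger and Piterman~\cite{CHP08} extended this to a factor
$\log n/\log\delta$ for outdegree $\delta$. Chatterjee and
Henzinger~\cite{CH12} later obtained the bound $O(n^2)$. They also showed
how to maintain the winning sets under deletions of player~1 edges in total
time $O(n\cdot m)$.

The same product $n\cdot m$ is the barrier for every fixed $d$. Following
the quasi-polynomial algorithm of Calude et al.~\cite{CJKLS17},
Jurdzi\'nski and Lazi\'c~\cite{JL17} showed that a fixed number of
priorities costs only a polylogarithmic factor more. On sparse graphs none
of these bounds is below $n^{2-o(1)}$. The recent polynomial algorithms for
unbounded $d$ have far larger exponents; see~\cite{Com26}. Algorithms based
on tree decompositions, such as~\cite{FS11}, are exponential in the
treewidth, which can be of order $\sqrt n$ in a planar graph.

In this paper we break the quadratic barrier on planar game graphs for every
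fixed number of priorities. First, we solve such games deterministically in
time $O(n^{2-\varepsilon_d})$ (Theorem~\ref{thm:main}). Second, we maintain
their winning sets in the same total time under online deletions of edges of
one fixed player (Theorem~\ref{thm:dynamic}). The saving $\varepsilon_d$ is
exponentially small in $d$, and we make no attempt to optimize it for small
$d$. We do not settle the question for general sparse graphs.

In Section~3 we recast the algorithm of~\cite{JL17} as a nested fixpoint
computation whose least fixpoints are unrolled into about $n$ stages in all.
Each stage holds a set that only shrinks, and so it costs linear work. In
Section~4 we reduce the number of stages. A planar graph can be cut into
pieces with $O(r)$ states and $O(\sqrt r)$ boundary states each. A stage that
solved whole pieces would reduce the number of stages by a factor $\sqrt r$.
But it would solve each piece again whenever one of its boundary states
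changes. This cancels the gain, even if pieces could be solved in linear
time.

We therefore use a weaker stage, which we call a \emph{jump}. It extends each
connected part of the current set separately. Two observations make this
work. The first is that interactions between parts can be left to ordinary
stages: as a set grows, parts that touch the boundary of a piece can merge
only $O(\sqrt r)$ times. The second is that a connected part shields the
regions around it from each other. By planarity, its extension into one such
region is determined by a constant number of boundary intervals, and can be
read from a table of size polynomial in $r$.

Several ingredients are known. The unrolling in Section~3 uses the universal
trees of~\cite{JL17}, in the fixpoint form found in~\cite{ANP21,HS21}.
Dividing a planar graph into pieces and tabulating their boundary behaviour
is standard for shortest paths~\cite{Fre87,FR06,KMS13}. The role of intervals
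in planar monotone computation goes back to Goldschlager~\cite{Gol80}.
Our contribution is the jump and its analysis.

\section{Definitions}

\noindent{\bf Game graphs.}
A \emph{game graph} $G=((S,E),(S_1,S_2))$ is a finite directed graph $(S,E)$
in which every state has a successor, together with a partition of $S$ into
player~1 states and player~2 states. We put $n=|S|$ and $m=|E|$, and write
$E(s)$ for the set of successors of $s$. An edge belongs to the player who
owns its source. The game graph is \emph{planar} if its underlying simple
undirected graph is planar; then $m=O(n)$. For $X\subseteq S$ let
\[
\Pre(X)=\set{s\in S_1\mid E(s)\cap X\neq\emptyset}\cup
        \set{s\in S_2\mid E(s)\subseteq X}.
\]

\smallskip\noindent{\em Plays and strategies.}
A \emph{play} is an infinite path. A \emph{strategy} of a player selects a
successor for every finite path that ends in a state of that player. It is
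\emph{memoryless} if the selection depends only on the last state.

\smallskip\noindent{\em Parity objectives and winning sets.}
Every state has a \emph{priority} in $\set{1,\ldots,d}$, and $S^q$ is the set
of states of priority $q$. Player~1 wins a play if the largest priority that
occurs infinitely often in it is even; otherwise player~2 wins. The
\emph{winning set} $W_i$ consists of the states from which player~$i$ has a
strategy that wins all plays consistent with it.

\begin{theorem}[Memoryless determinacy~\cite{EJ91}]\label{thm:det}
The sets $W_1$ and $W_2$ partition $S$, and player~$i$ has a memoryless
strategy that wins from all of $W_i$.
\end{theorem}

Throughout, $d$ is fixed. Constants may depend on $d$, and $\Ot$ hides a
power of $\log n$ that depends on $d$.

\section{Iterative Algorithms for Parity Games}

In this section we derive the known bound $\Ot(n\cdot m)$ for arbitrary game
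graphs, in the form that we need later. We begin with dominions, steps and
solvers.

\smallskip\noindent{\em Dominions.}
Let $q\ge0$ and $A\subseteq S$. A set $D\supseteq A$ is a
\emph{$(q,A)$-dominion} if all states of $D\setminus A$ have priority at
most $q$, and player~1 has a strategy under which every play from $D$ either
stays in $D$ until it reaches $A$, or stays in $D\setminus A$ forever and is
won by player~1. The \emph{target} $A$ may contain states of any priority.
The strategy can be taken memoryless: turn the states in $A$ into winning
sinks and those outside $D$ into losing sinks, and apply
Theorem~\ref{thm:det}. For $q\ge d$, the largest $(q,\emptyset)$-dominion
is~$W_1$.

\begin{proposition}\label{prop:dom}
Let $D$ be a $(q,A)$-dominion.
\begin{enumerate}
\item If $q'\ge q$ and $A'\supseteq A$, then $D\cup A'$ is a
$(q',A')$-dominion.
\item Every $(q,D)$-dominion is a $(q,A)$-dominion. The union of two
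$(q,A)$-dominions is a $(q,A)$-dominion.
\item If $U\subseteq D\setminus A$ and no edge leads from $U$ to
$D\setminus(A\cup U)$, then $A\cup U$ is a $(q,A)$-dominion.
\end{enumerate}
\end{proposition}
\begin{proof}
For parts 1 and 3, keep the strategy. For the first claim of part~2, switch
to the strategy for $D$ when $D$ is reached. For the second, if $D'$ is
another $(q,A)$-dominion, then $D'\cup D$ is a $(q,D)$-dominion by part~1.
\qed
\end{proof}

\noindent{\em Steps.}
Let $q$ be odd. A pair $X\subsetneq X'$ is a \emph{$q$-step} if either
$X'=X\cup\set{s}$ for some $s\in S^q\cap\Pre(X)$, or $X'$ is a
$(q-1,X)$-dominion.

\begin{lemma}\label{lem:steps}
Let $q$ be odd and let $D$ be a $(q,A)$-dominion. There is a sequence
$A=X_0\subsetneq X_1\subsetneq\cdots\subsetneq X_t=D$ of $(q,A)$-dominions in
which every consecutive pair is a $q$-step.
\end{lemma}
\begin{proof}
Fix a memoryless strategy for $D$, and delete the player~1 edges that it does
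not use. List the strongly connected components $U_1,\ldots,U_t$ of the
remaining graph on $D\setminus A$ so that all edges from $U_i$ end in
$X_i=A\cup U_1\cup\cdots\cup U_i$. The strategy shows that $X_i$ is a
$(q,A)$-dominion. If $U_i$ has no state of priority $q$, then $X_i$ is also a
$(q-1,X_{i-1})$-dominion. A state $s\in U_i$ of priority $q$ lies on no cycle
of the remaining graph, since player~1 would lose by following that cycle.
So in this case $U_i=\set{s}$ and $s\in\Pre(X_{i-1})$.
\qed
\end{proof}

\noindent{\em Ruler sequences.}
Let $\rho_0=(1)$, and let $\rho_i$ be the concatenation of $\rho_{i-1}$,
$(2^i)$ and $\rho_{i-1}$. The entries of $\rho_i$ sum to $(i+1)2^i$. For a
real $N$, let $\Ruler(N)=\rho_i$ for the least $i\ge0$ with $2^i\ge N$.

\begin{lemma}\label{lem:ruler}
If $w_1,\ldots,w_t\ge1$ have sum at most $N$, then $\Ruler(N)$ has a
subsequence $b_1,\ldots,b_t$ with $b_u\ge w_u$ for all $u$.
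\end{lemma}
\begin{proof}
We use induction on $i$ for sums at most $2^i$. The case $i=0$ is clear.
If the sum is at most $2^{i-1}$, use one copy of $\rho_{i-1}$. Otherwise match
the middle entry with the first $w_u$ at which the prefix sum exceeds
$2^{i-1}$. The numbers on each side of $w_u$ have sum at most $2^{i-1}$.
\qed
\end{proof}

\noindent{\em Solvers.}
A \emph{$q$-solver} is a monotone map $F:2^S\to2^S$ such that $F(A)$ is a
$(q,A)$-dominion for every $A$. A \emph{potential} is a monotone function
$\Lambda:2^S\to\mathbb{R}_{\ge0}$. The solver is
\emph{$(\Lambda,N)$-complete} if, for every $A$, the set $F(A)$ contains all
$(q,A)$-dominions $D$ with $\Lambda(D)-\Lambda(A)\le N$. We call $N$ the
\emph{budget}. All budgets will be at least $1$ and polynomial in $n$.

An \emph{instance} of $F$ is a data structure that starts with $A=S$. It
receives nonempty batches of deletions from $A$ online, and after each batch
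it reports the states that have left $F(A)$. Its \emph{work} is its total
running time, including initialization.

\smallskip\noindent{\em Two constructions.}
Let $F$ be a $(q-1)$-solver. For even $q$, let $\Even_q[F](A)$ be the
greatest fixpoint of the map
\[
Z\mapsto F\big(A\cup(S^q\cap\Pre(Z))\big).
\]
For odd $q$, let $\Link_q[F](X)=F\big(X\cup(S^q\cap\Pre(X))\big)$.

\begin{lemma}\label{lem:ops}
Let $F$ be a $(\Lambda,N)$-complete $(q-1)$-solver.
\begin{enumerate}
\item If $q$ is even, then $\Even_q[F]$ is a $(\Lambda,N)$-complete
$q$-solver.
\item If $q$ is odd, then $\Link_q[F]$ is a $q$-solver. If $X\subsetneq X'$
is a $q$-step with $\Lambda(X')-\Lambda(X)\le N$, then
$X'\subseteq\Link_q[F](Y)$ for every $Y\supseteq X$.
\item Each construction can be implemented with one instance of $F$ and
$O(m)$ additional work.
\end{enumerate}
\end{lemma}
\begin{proof}
Both constructions are clearly monotone.

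1. Let $Z=\Even_q[F](A)$ and $A'=A\cup(S^q\cap\Pre(Z))$. Then $Z$ is a
$(q-1,A')$-dominion. Player~1 follows its strategy in $Z\setminus A'$, and
keeps the play in $Z$ at the states of $A'\setminus A$. A play that avoids
$A$ either sees priority $q$ infinitely often, or eventually stays in
$Z\setminus A'$. Player~1 wins in both cases, so $Z$ is a $(q,A)$-dominion.

Now let $D$ be a $(q,A)$-dominion with $\Lambda(D)-\Lambda(A)\le N$, and put
$A''=A\cup(D\cap S^q)$. Then $D$ is a $(q-1,A'')$-dominion,
$\Lambda(D)-\Lambda(A'')\le N$, and $A''\subseteq A\cup(S^q\cap\Pre(D))$.
Hence $D\subseteq F(A\cup(S^q\cap\Pre(D)))$, and so $D$ lies in the greatest
fixpoint.

2. The set $X\cup(S^q\cap\Pre(X))$ is a $(q,X)$-dominion. By
Proposition~\ref{prop:dom}, so is $\Link_q[F](X)$. For a step of the first
kind, $X'\subseteq Y\cup(S^q\cap\Pre(Y))$. For a step of the second kind,
$X'\subseteq F(X)$ by completeness. Both sets lie in $\Link_q[F](Y)$.

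3. One counter per state maintains $\Pre$ of a shrinking set in total time
$O(m)$. This settles $\Link_q$. For $\Even_q$, after $A$ shrinks we iterate
the new map starting from the old fixpoint. The iterates decrease, and they
all contain the new greatest fixpoint, so they end there. The argument of $F$
only shrinks.
\qed
\end{proof}

\medskip\noindent{\bf Informal description of the plain algorithm.}
Algorithm~\ref{alg:plain} treats an even priority by a greatest fixpoint. It
treats an odd priority by a chain of links, whose budgets form a ruler
sequence. Every sequence of steps of small total size fits into this chain.

\begin{algorithm}[t]
\caption{\bf Plain algorithm $\Plain_{q,N}$}\label{alg:plain}
\begin{tabbing}
aa \= aa \= aaa \= aaa \kill
\> {\bf Input:} a target $A\subseteq S$. \quad
   {\bf Output:} a $(q,A)$-dominion.\\
\> 1. {\bf if} $q=0$ {\bf then return} $A$\\
\> 2. {\bf if} $q$ is even {\bf then return} $\Even_q[\Plain_{q-1,N}](A)$\\
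\> 3. $X:=A$\\
\> 4. {\bf for} each entry $b$ of $\Ruler(N)$, in order, {\bf do}\\
\>\> 4.1 $X:=\Link_q[\Plain_{q-1,b}](X)$\\
\> 5. {\bf return} $X$
\end{tabbing}
\end{algorithm}

\begin{theorem}[Correctness and work of Algorithm~\ref{alg:plain}]
\label{thm:plain}
The map $\Plain_{q,N}$ is a $q$-solver, and $\Plain_{q,N}(A)$ contains every
$(q,A)$-dominion $D$ with $|D\setminus A|\le N$. It has an instance with work
$\Ot(m\cdot N)$. In particular, $W_1=\Plain_{d,n}(\emptyset)$ can be computed
in time $\Ot(n\cdot m)$.
\end{theorem}
\begin{proof}
We use induction on $q$, with the potential $\Lambda(X)=|X|$. The case $q=0$
is trivial, and even $q$ is covered by Lemma~\ref{lem:ops}. Let $q$ be odd.
A composition of $q$-solvers is a $q$-solver by Proposition~\ref{prop:dom}.
Split $D$ into steps by Lemma~\ref{lem:steps}, and match their sizes with
entries of $\Ruler(N)$ by Lemma~\ref{lem:ruler}. Each matched link performs
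its step by Lemma~\ref{lem:ops}, and the other links remove nothing. Hence
the output contains $D$.

We keep one instance for each link and pass deletions along the chain,
stopping when a link reports none. The entries of $\Ruler(N)$ sum to
$\Ot(N)$, so the work is $\Ot(m\cdot N)$.
\qed
\end{proof}

\section{Improved Algorithm for Planar Parity Games}

From now on $G$ is planar and $n$ is sufficiently large. Let $H$ be a plane
triangulation on $S$ that contains the underlying undirected graph of $G$.
It can be found in linear time. Connectivity always refers to subgraphs of
$H$, while the game is still played on $G$. We use the following known
decompositions.

\begin{theorem}[Planar divisions~\cite{KMS13,LT80}]\label{thm:div}
There are absolute constants $h$ and $r_0$ such that the following can be
computed deterministically in time $O(n\log n)$.
\begin{enumerate}
\item For $r_0\le r\le n$, a family of connected subgraphs $P$ of $H$ that
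covers all edges and has the following properties. Let $T_P$ be the set of
states of $P$ that also belong to another member of the family. Then $P$ has
$O(r)$ states, $|T_P|=O(\sqrt r)$, and $T_P$ lies on at most $h$ faces of $P$.
Moreover $\sum_P|P|=O(n)$ and $\sum_P|T_P|=O(n/\sqrt r)$.
\item For $1\le\mu\le n$, a set $K$ of $O(n/\sqrt\mu)$ states such that every
component of $H-K$ has at most $\mu$ states.
\end{enumerate}
\end{theorem}

Part~1 is the $r$-division with few holes of~\cite{KMS13}, with every region
replaced by its connected components. Part~2 is from~\cite{LT80}.

\subsection{Jumps}\label{sec:jump}

Fix an odd priority $q$ and a number $r$. Put $\mu=r^{1/3}$, and apply both
parts of Theorem~\ref{thm:div}.

\medskip\noindent{\bf Notation.}
We call the subgraphs $P$ \emph{pieces}, and also write $P$ for the set of
states of a piece. The states of $T_P$ are its \emph{terminals}, and its other
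states are \emph{inner}. A move from an inner state of $P$ follows a
self-loop or an edge of $P$.

Assign every terminal of $P$ to one of its corners on the at most $h$ faces
given by Theorem~\ref{thm:div}. Walking around these faces arranges $T_P$
into at most $h$ cyclic lists. A subset of $T_P$ is \emph{regular} if it
meets every list in a cyclic interval, which may be empty or full. There are
at most $(|T_P|^2+2)^h=O(r^h)$ regular sets.

Let $X\subseteq S$. A \emph{cluster} of $X$ in $P$ is a connected component of
the subgraph of $P$ induced by $X\cap P$. It is \emph{anchored} if it contains
a terminal. The \emph{pockets} of a cluster $C$ are the components of $P-C$.
A pocket may contain other clusters. Let $a_P(X)$ be the number of anchored
clusters of $X$ in $P$, and define
\[
\Theta(X)=\sum_P\big(2\,|X\cap T_P|-a_P(X)\big).
\]

\begin{lemma}\label{lem:theta}
The function $\Theta$ is an integer-valued potential, and
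$\Theta(S)=O(n/\sqrt r)$. If $X\subseteq X'$ and $\Theta(X)=\Theta(X')$, then
for every anchored cluster $C'$ of $X'$ in a piece $P$ there is a cluster $C$
of $X$ in $P$ with $C\cap T_P=C'\cap T_P$.
\end{lemma}
\begin{proof}
Add states one at a time. Adding a terminal of $P$ raises $a_P$ by at most
one, so it raises the term of $P$. Adding an inner state does not raise
$a_P$, and it lowers $a_P$ if it joins two anchored clusters. Thus $\Theta$
never decreases. If it stays constant, then no terminal is added and no two
anchored clusters are joined. Finally $\Theta(\emptyset)=0$ and
$\Theta(S)\le2\sum_P|T_P|$.
\qed
\end{proof}

For a target $A$ and a set $U\subseteq T_P$, put $B=(A\cap P)\cup U$. Let
$\Phi^A_P(U)$ be the largest $(q,B)$-dominion whose states outside $B$ are all
inner states of $P$. By Proposition~\ref{prop:dom}, it exists and is monotone
in $A$ and $U$. It is the set that player~1 wins inside $P$ if the terminals
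in $U$ are added to the target.

There are exponentially many sets $U$. The next lemma shows that polynomially
many values of $\Phi^A_P$ suffice when $U$ comes from one cluster of a
dominion.

\begin{lemma}\label{lem:pocket}
Let $X$ be a $(q,A)$-dominion, and let $C$ be a cluster of $X$ in $P$.
\begin{enumerate}
\item $C\subseteq\Phi^A_P(C\cap T_P)$.
\item For every pocket $Q$ of $C$ we have
$\Phi^A_P(C\cap T_P)\cap Q=\Phi^A_P(T_P\setminus Q)\cap Q$.
\item For every pocket $Q$ of $C$, the set $Q\cap T_P$ is regular.
\end{enumerate}
\end{lemma}
\begin{proof}
1. From a state of $C$, follow the strategy for $X$ until a terminal or a
state of $A$ is reached. Until then every move starts at an inner state and
ends in $X$, so the play stays in $C$. If neither is ever reached, then
player~1 wins the play. Hence $C\cup(A\cap P)$ is a dominion of the kind that
defines $\Phi^A_P(C\cap T_P)$.

2. Write $D=\Phi^A_P(C\cap T_P)$ and $D'=\Phi^A_P(T_P\setminus Q)$.
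Monotonicity gives $D\subseteq D'$. For the converse, note that every state
of $(D'\cap Q)\setminus A$ is inner, has priority at most $q$, and lies outside
the target of $D'$. From such a state follow the strategy for $D'$. The play
can leave $Q$ only by entering $C$. So it either stays in
$(D'\cap Q)\setminus A$ forever and is won by player~1, or it stays there
until it reaches $C\cup(A\cap P)$. This last set lies in $D$ by part~1. Thus
$D\cup(D'\cap Q)$ is a $(q,D)$-dominion that adds only inner states to $D$.
By Proposition~\ref{prop:dom} and the maximality of $D$, it equals $D$.

3. Since $P$ is connected, every pocket of $C$ is adjacent to $C$. Hence both
$Q$ and $P-Q$ are connected. Suppose that $Q\cap T_P$ is not regular. Then
some list contains $t_1,t_2,t_3,t_4$ in this cyclic order, with
$t_1,t_3\in Q$ and $t_2,t_4\notin Q$. Join $t_1$ to $t_3$ by a path in $Q$,
and $t_2$ to $t_4$ by a path in $P-Q$. Place a new vertex in the face of the
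list, and connect it to the four corners. We obtain two cycles that meet only
at the new vertex and cross there. This is impossible in the plane.
\qed
\end{proof}

For $A\subseteq X$ we now define
\begin{align*}
X^+&=X\;\cup\;\bigcup_P\Phi^A_P(\emptyset)\;\cup\;
      \bigcup_P\bigcup_C\Phi^A_P(C\cap T_P),\\
R&=X\cup(X^+\cap K),\\
\Jump(A,X)&=\Plain_{q,\mu}(R),
\end{align*}
where $C$ ranges over the anchored clusters of $X$ in $P$. Thus $X^+$ extends
every cluster separately. It would be too expensive to maintain all of $X^+$
directly. We maintain it only on $K$, and let the plain algorithm fill in the
small gaps.

\begin{lemma}\label{lem:jump}
The map $\Jump$ is monotone in both arguments. If $X$ is a $(q,A)$-dominion,
then $\Jump(A,X)$ is a $(q,A)$-dominion, and it contains every
$(q,A)$-dominion $X'\supseteq X$ with $\Theta(X')=\Theta(X)$. In particular,
it contains~$X$.
\end{lemma}
\begin{proof}
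When $X$ is enlarged, every old cluster lies in a new cluster. Together with
the monotonicity of $\Phi^A_P$ and $\Plain_{q,\mu}$, this proves the first
claim.

Let $X$ be a $(q,A)$-dominion. By Proposition~\ref{prop:dom}, the set $X^+$ is
a $(q,X)$-dominion. It is therefore a $(q,A)$-dominion, and also a
$(q,R)$-dominion. Every connected component $U$ of $X^+\setminus R$ in $H$
avoids $K$, so $|U|\le\mu$. Moreover $R\cup U$ is a $(q,R)$-dominion by part~3
of Proposition~\ref{prop:dom}. Theorem~\ref{thm:plain}, applied to each $U$,
gives $X^+\subseteq\Jump(A,X)$. Now $\Jump(A,X)$ is a $(q,R)$-dominion that
contains $X^+\supseteq R$. Hence it is a $(q,X^+)$-dominion, and so a
$(q,A)$-dominion.

Finally, let $X'$ be as in the statement. Every state of $X'$ lies in a
cluster $C'$ of $X'$ in some piece $P$, and
$C'\subseteq\Phi^A_P(C'\cap T_P)$ by Lemma~\ref{lem:pocket}. By
Lemma~\ref{lem:theta}, the set $C'\cap T_P$ is empty or is the terminal set
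of a cluster of $X$. Hence $X'\subseteq X^+$.
\qed
\end{proof}

\subsection{The improved algorithm}

Let $\ell=\lfloor d/2\rfloor+1$, so that $2\ell\ge d+1$. Let $c=3(h+3)$. For
$1\le j\le\ell$ put
\[
r_j=n^{c^{\,j-\ell-1}},\qquad \mu_j=r_j^{1/3},\qquad \tau_j=r_j^{\,h+3},
\]
and put $\tau_0=1$. Then $\tau_{j-1}\le\mu_j\le\tau_j$ and
$\tau_\ell=n^{1/3}$. We ignore rounding, which affects only constants.
Let $\Jump_j$ and $\Theta_j$ be the objects of Section~\ref{sec:jump} for
$q=2j-1$ and $r=r_j$. Define the potentials
\[
\Lambda_0=0,\qquad \Lambda_j=\Lambda_{j-1}+\mu_j\,\Theta_j .
\]

\medskip\noindent{\bf Informal description of the improved algorithm.}
Algorithm~\ref{alg:fast} inserts a jump at the start of every chain and after
every link. One jump performs any run of steps along which $\Theta_j$ is
constant, so links are needed only for the steps that raise $\Theta_j$. There
are only $O(n/\sqrt{r_j})$ such steps in an increasing sequence of sets, while
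a jump will cost $\Ot(\mu_j)$ work per state. This gives a gain of
$r_j^{1/6}$. All jumps of one chain have the same target $A$, and so they can
share their tables. The scales are chosen so that the tables of a chain cost
no more than one jump of the enclosing chain.

\begin{algorithm}[t]
\caption{\bf Improved algorithm $\Fast_{q,N}$, for $0\le q\le2\ell$}
\label{alg:fast}
\begin{tabbing}
aa \= aa \= aaa \= aaa \kill
\> {\bf Input:} a target $A\subseteq S$. \quad
   {\bf Output:} a $(q,A)$-dominion.\\
\> 1. {\bf if} $q=0$ {\bf then return} $A$\\
\> 2. {\bf if} $q$ is even {\bf then return} $\Even_q[\Fast_{q-1,N}](A)$\\
\> 3. $j:=(q+1)/2$; \ $X:=\Jump_j(A,A)$\\
\> 4. {\bf for} each entry $b$ of $\Ruler(N/\mu_j)$, in order, {\bf do}\\
\>\> 4.1 $X:=\Link_q[\Fast_{q-1,\,b\mu_j}](X)$\\
\>\> 4.2 $X:=\Jump_j(A,X)$\\
\> 5. {\bf return} $X$
\end{tabbing}
\end{algorithm}

\begin{theorem}[Correctness of Algorithm~\ref{alg:fast}]\label{thm:correct}
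The map $\Fast_{q,N}$ is a $(\Lambda_{\lceil q/2\rceil},N)$-complete
$q$-solver. For odd $q$, the successive values of $X$ form a nondecreasing
sequence of $(q,A)$-dominions.
\end{theorem}
\begin{proof}
We use induction on $q$. The case $q=0$ is trivial, and even $q$ is covered by
Lemma~\ref{lem:ops}. Let $q=2j-1$. By Lemmas~\ref{lem:ops} and~\ref{lem:jump}
and Proposition~\ref{prop:dom}, every link and every jump is monotone, and
maps a $(q,A)$-dominion to a $(q,A)$-dominion that contains it. It remains to
prove completeness.

Let $D$ be a $(q,A)$-dominion with $\Lambda_j(D)-\Lambda_j(A)\le N$. Take a
sequence $A=X_0\subsetneq\cdots\subsetneq X_t=D$ as in Lemma~\ref{lem:steps}.
Call step $i$ \emph{paid} if $\Theta_j(X_i)>\Theta_j(X_{i-1})$. Give a paid
step the weight
\[
w_i=\big(\Lambda_j(X_i)-\Lambda_j(X_{i-1})\big)/\mu_j\ \ge\ 1 .
\]
These weights sum to at most $N/\mu_j$. By Lemma~\ref{lem:ruler}, we can match
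the paid steps, in order, with iterations of line~4 whose entries satisfy
$b\ge w_i$.

By Lemma~\ref{lem:jump}, after line~3 the set $X$ contains all sets of the
sequence that precede the first paid step. Consider a paid step $i$, and
suppose that $X\supseteq X_{i-1}$ at the start of its iteration. We have
\[
\Lambda_{j-1}(X_i)-\Lambda_{j-1}(X_{i-1})\le w_i\mu_j\le b\mu_j .
\]
So Lemma~\ref{lem:ops} and the induction hypothesis give $X\supseteq X_i$
after line~4.1. After line~4.2, monotonicity gives
$X\supseteq\Jump_j(A,X_i)$. By Lemma~\ref{lem:jump}, this set contains all
sets of the sequence that precede the next paid step, and contains $D$ if no
paid step remains. The unmatched iterations remove nothing. Hence the output
contains~$D$.
\qed
\end{proof}

\medskip\noindent{\bf Work analysis of Algorithm~\ref{alg:fast}.}
We first show how to find pockets while a set $X$ shrinks. We use the notation
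of Section~\ref{sec:jump}, and write $K_P$ for the set of inner states of $P$
that lie in $K$.

Number the terminals in each cyclic list of $P$ consecutively from $0$. The
\emph{key} of a set $J\subseteq T_P$ consists of three integers for each list:
the number of members of $J$ in the list, the sum of their positions, and the
indicator that position $0$ is in $J$. Keys add under disjoint unions. A
regular set is determined by its key. Indeed, in each list either the set or
its complement is an ordinary interval that avoids $0$, and such an interval
is determined by its size and sum.

We also use the following result of Holm, de Lichtenberg and
Thorup~\cite{HLT01}. The connected components of an undirected graph can be
maintained deterministically under edge insertions and deletions, with
polylogarithmic amortized time per update and per query for the component of
a vertex.

\begin{lemma}\label{lem:records}
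Let $P$ be a piece and $k=|T_P|$. While $X$ shrinks from $S$, the following
can be supported with total update time $\Ot(|P|+k\,(k+|K_P|))$.
\begin{enumerate}
\item A signal is raised whenever $X\cap T_P$, or its partition into clusters,
changes. At most $2k$ signals are raised in all.
\item Given $t\in X\cap T_P$ and $v\in K_P\setminus X$, let $Q$ be the pocket
of the cluster of $t$ that contains $v$. The key of $Q\cap T_P$ is returned in
time $\Ot(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We keep two connectivity structures. The first holds the subgraph of $P$
induced by $X$, and the second holds all of $P$. Let $\vol(C)$ be the sum of
the degrees in $P$ of the states of $C$. By planarity, $\vol(P)=O(|P|)$.

Every anchored cluster $C$ has a \emph{record}, to which its terminals point.
The record is a union--find structure whose classes represent the pockets of
$C$. Each class stores the key of its terminal set. The record also stores an
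element of the appropriate class for every state outside $C$ that is a
terminal, lies in $K_P$, or is a neighbour of $C$. This answers the queries of
part~2.

To build a record, we delete the edges at $C$ from the second structure, query
the components of the states just listed, and insert the edges again. When a
state later leaves $C$, it becomes a new class, which we unite with the
classes of its neighbours outside $C$. So over its whole life a record costs
$\Ot(\vol(C)+k+|K_P|)$, where $C$ is the cluster for which it was built.

To delete a state from $X$, we remove its edges from the first structure one
by one, and then discard the isolated state. In between, we treat the
components of the first structure as the clusters. Suppose that an anchored
cluster splits in two. We search both parts in lock-step until the part of
smaller volume has been listed. By storing terminal counts, we then know which
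parts are anchored. If only one is, then it keeps the record, and the states
of the other part are listed and leave the record. If both are, then the
larger keeps the record, and the states of the smaller leave it and receive a
new record. In both cases the search is paid for by the volume of the states
that leave.

A split into two anchored parts refines a partition of $T_P$, in which we
count discarded terminals as singletons. So there are at most $k$ records in
all. A state takes part in the building of $O(\log n)$ records, because the
volume at least halves each time. This proves the time bound. We raise a
signal at each split into two anchored parts and whenever a terminal is
discarded.
\qed
\end{proof}

An instance of $\Fast_{q,N}$ for odd $q$ consists of a chain of
\emph{stages}, namely its links and its jumps. After a batch of deletions from
$A$, we update the stages in their order in the chain. We use a priority queue
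to visit only those stages whose input has changed or which have been marked
as described below. When a stage is visited, all earlier stages are up to
date. By Theorem~\ref{thm:correct}, its input is then a $(q,A)$-dominion for
the current $A$.

\begin{lemma}\label{lem:jumpwork}
If an instance of $\Fast_{2j-1,N}$ has $L$ jumps in its chain, then the total
work for these jumps is $\Ot(n\cdot(L\mu_j+\tau_j))$.
\end{lemma}
\begin{proof}
We drop the index $j$.

\smallskip\noindent{\em Tables.}
For every piece $P$ the instance has one table, shared by its $L$ jumps. For
each regular $J\subseteq T_P$, the table stores $\Phi^A_P(T_P\setminus J)$
under the key of $J$. An entry is the winning set of a parity game on $P$:
make the target states winning sinks, and make all other terminals and all
other states of priority above $q$ losing sinks. By Theorem~\ref{thm:plain},
an entry takes time $O(r^3)$, and so a table takes time
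$O(r^{h+3})=O(\tau)$. Whenever $A\cap P$ changes, we rebuild the table of $P$
before updating any stage. This happens at most $|P|$ times, so the total work
for tables is $O(n\tau)$.

\smallskip\noindent{\em Witnesses.}
Consider one jump, with input $X$. We maintain its set $R$. All states of
$X^+\setminus X$ are inner, so $R\setminus X\subseteq\bigcup_PK_P$. For
$v\in K_P$ we consider the candidates $T_P\cup\set{\bot}$, in a fixed order.
The candidate $\bot$ is a \emph{witness} for $v$ if
$v\in\Phi^A_P(\emptyset)$. A terminal $t$ is a \emph{witness} for $v$ if
$t\in X$ and $v\in\Phi^A_P(C\cap T_P)$, where $C$ is the cluster of $t$ in
$P$. A state $v\in K_P\setminus X$ lies in $R$ if and only if it has a witness.

Witnesses have three properties.
\begin{enumerate}
\item[(a)] For $v\notin X$, a candidate can be tested in time $\Ot(1)$. For
$\bot$, read the table entry for $J=T_P$. For a terminal $t\in X$, obtain the
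key of $Q\cap T_P$ from Lemma~\ref{lem:records}, and look up $v$ in the entry
with this key. The entry exists and gives the right answer by parts~3 and~2 of
Lemma~\ref{lem:pocket}. That lemma applies because we perform tests only after
the whole batch has been removed from $X$, when $X$ is a $(q,A)$-dominion.
\item[(b)] A candidate that is not a witness never becomes one, since $A$ and
$X$ only shrink.
\item[(c)] A witness can fail only when $A\cap P$ changes or when
Lemma~\ref{lem:records} raises a signal for $P$.
\end{enumerate}

When a state $v\in K_P$ leaves $X$, we advance a pointer through its
candidates until it reaches a witness. If there is none, then $v$ leaves $R$.
All other states leave $R$ when they leave $X$. After an event in (c), we test
the current witness of every $v\in K_P\cap(R\setminus X)$ again, and advance
its pointer if the test fails. Again, $v$ leaves $R$ if no candidate remains.
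By (b) and (c), this maintains $R$ exactly, and no pointer moves back.

\smallskip\noindent{\em Tests caused by changes of $A$.}
The set $R$ of a jump is contained in the input of every later jump of the
chain. So before each batch, a state $v$ lies in $R\setminus X$ for at most one
of the $L$ jumps. We store this jump with $v$. When the table of $P$ is
rebuilt, we mark the stored jumps of the states in $K_P$, and these states
are tested again when their jumps are visited. This makes at most
$|K_P|=O(r)$ tests per rebuild over the whole chain, not counting pointer
advances. Their total cost is $\Ot(n\tau)$.

\smallskip\noindent{\em The remaining work of one jump.}
Pointer advances and signals cause $O(|T_P|+1)$ tests for each $v\in K_P$.
Together with the update time from Lemma~\ref{lem:records}, this gives work
\[
\Ot\Big(\sum_P\big(|P|+\sqrt r\,(|T_P|+|K_P|)\big)\Big)
=\Ot\Big(n+\sqrt r\cdot\frac{n}{\sqrt\mu}\Big)=\Ot(n\mu),
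\]
since $\sqrt{r/\mu}=r^{1/3}=\mu$. Finally, we pass the deletions from $R$ to
one instance of $\Plain_{q,\mu}$. Its work is $\Ot(n\mu)$ by
Theorem~\ref{thm:plain}.
\qed
\end{proof}

\begin{lemma}\label{lem:work}
The solver $\Fast_{q,N}$ has an instance with work
$\Ot(n\cdot(N+\tau_{\lceil q/2\rceil}))$.
\end{lemma}
\begin{proof}
We use induction on $q$. The case $q=0$ is trivial, and even $q$ is covered by
Lemma~\ref{lem:ops}. Let $q=2j-1$. The link with entry $b$ has work
$\Ot(n\cdot(b\mu_j+\tau_{j-1}))$. This is $\Ot(n\cdot b\mu_j)$, because
$\tau_{j-1}\le\mu_j$. The entries of $\Ruler(N/\mu_j)$ sum to
$\Ot(N/\mu_j+1)$, and this also bounds the number of jumps. By
Lemma~\ref{lem:jumpwork}, the total work is $\Ot(n\cdot(N+\mu_j+\tau_j))$.
The claim follows from $\mu_j\le\tau_j$.
\qed
\end{proof}

We can now state the main result. Recall that $c$ is an absolute constant,
and put
\[
\varepsilon_d=\tfrac17\,c^{-\ell}=\tfrac17\,c^{-\lfloor d/2\rfloor-1}.
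\]

\begin{theorem}[Planar parity games]\label{thm:main}
For every fixed $d$, the winning sets of a parity game with $d$ priorities on
a planar game graph with $n$ states can be computed deterministically in time
$O(n^{2-\varepsilon_d})$.
\end{theorem}
\begin{proof}
Let $N=1+\Lambda_\ell(S)$. By Theorem~\ref{thm:correct}, for every $A$ the set
$\Fast_{2\ell,N}(A)$ is the largest $(2\ell,A)$-dominion. So we obtain $W_1$
by creating an instance and deleting all states from $A$. By
Lemma~\ref{lem:theta},
\[
N=O\Big(\sum_{j=1}^{\ell}\mu_j\cdot\frac{n}{\sqrt{r_j}}\Big)
 =O\big(n\cdot r_1^{-1/6}\big)=O\big(n^{1-c^{-\ell}/6}\big).
\]
Since $\tau_\ell=n^{1/3}$, Lemma~\ref{lem:work} bounds the work by
$\Ot(n^{2-c^{-\ell}/6}+n^{4/3})$, which is $O(n^{2-\varepsilon_d})$. The
divisions are computed once, in time $O(n\log n)$.
\qed
\end{proof}

The work bound holds for every online sequence of deletions from $A$. This
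yields the dynamic result.

\begin{theorem}[Edge deletions]\label{thm:dynamic}
Fix $d$ and one of the players. Consider a parity game with $d$ priorities on
a planar game graph with $n$ states. Suppose that edges of this player are
deleted online, so that every state keeps a successor. Then the winning sets
can be maintained explicitly and deterministically in total time
$O(n^{2-\varepsilon_d})$.
\end{theorem}
\begin{proof}
If the edges belong to player~2, then we exchange the players and add $1$ to
all priorities. So we may assume that they belong to player~1 and that all
priorities are at most $2\ell$.

Subdivide every player~1 edge $e$ by a new player~2 state $x_e$ of
priority~$1$. Give $x_e$ a second successor $z_e$, which is a new state with a
self-loop and priority $2\ell+1$. The new game graph is planar and has $O(n)$
states. Let $A$ be the set of all $z_e$ such that $e$ has not been deleted.

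If $e$ has been deleted, then $z_e$ lies in no $(2\ell,A)$-dominion, and
therefore neither does $x_e$. If $e$ is present, then a move from $x_e$ to
$z_e$ reaches the target, so player~2 gains nothing by it. The priority of
$x_e$ does not change the winner of a play. Hence the original states in the
largest $(2\ell,A)$-dominion are exactly the winning states of player~1 in the
current game.

Theorem~\ref{thm:correct} and Lemma~\ref{lem:work} do not require $q$ to be the
largest priority of the game. So the instance from the proof of
Theorem~\ref{thm:main} maintains this dominion within the stated time, if we
delete $z_e$ from $A$ whenever $e$ is deleted.
\qed
\end{proof}

\begin{remark}
For a sequence of $\Omega(n)$ deletions, Theorem~\ref{thm:dynamic} gives
amortized time $O(n^{1-\varepsilon_d})$ per deletion. On planar game graphs,
this improves on the $O(n)$ bound of~\cite{CH12} already for B\"uchi games.
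Our proof uses more than the existence of small separators: part~3 of
Lemma~\ref{lem:pocket} needs the fact that disjoint paths cannot cross. It
therefore does not cover the product of a planar graph with an automaton,
nor general game graphs of constant outdegree.
\end{remark}

\end{document}
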